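\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\newcommand\Eb{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\Rb{\mathbb{R}}
\newcommand\Zb{\mathbb{Z}}
\newcommand\Pc{\mathcal{P}}
\newcommand\be{\beta}
\newcommand\ga{\gamma}
\newcommand\si{\sigma}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\newcommand\Ps{\mathsf{P}_*}
\newcommand\Fst{F^{\mathrm{star}}}
\newcommand\Fed{F^{\mathrm{edge}}}
\DeclareMathOperator{\maxcut}{MaxCut}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{RSB bounds on every graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
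Replica symmetry breaking (RSB) bounds, such as those of Coja-Oghlan et al.\ and of Harangi on the maximum cut of random regular graphs, come from the interpolation method, which needs a mean-field geometry. We prove RSB bounds on arbitrary graphs.

Among all zero-field Ising spin glasses on $N$ vertices with independent centered Gaussian couplings of a given total variance, the Sherrington--Kirkpatrick model has the largest expected free energy and the stochastically largest maximum. Hence the Parisi formula is an upper bound, without any error term, for Gaussian couplings on every finite graph. This includes the Edwards--Anderson model in every dimension. The proof is a symmetrization based on the Gaussian correlation inequality.

For random $\pm1$ couplings we obtain the same bound on the expected maximum up to a term of lower order in the degree. By a separate argument, the 1-RSB max-cut formula with $\pm1$ messages holds on every randomly signed regular graph.
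\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

We study the \emph{maximum cut} problem on an \emph{arbitrary graph} whose edges carry random signs or random weights.

Let $G$ be a graph on the vertex set $[N]=\{1,\ldots,N\}$ with $e(G)$ edges. Given couplings $J_{uv}\in\Rb$, the energy of $\si\in\{\pm1\}^N$ is
\[ H(\si)=\sum_{uv\in E(G)} J_{uv}\si_u\si_v . \]
If every coupling is $-1$, then maximizing $H$ is the maximum cut problem. When the couplings are independent uniform signs, we say that $G$ is \emph{randomly signed} and that $\si$ \emph{satisfies} the edge $uv$ if $J_{uv}\si_u\si_v=1$. We write $\ga^\pm(G)$ for the largest proportion of edges that can be satisfied at once, so that
\begin{equation} \label{eq:gamma}
\max_\si H(\si)=\big(2\ga^\pm(G)-1\big)\,e(G).
\end{equation}
On a torus in $\Zb^D$, with random signs or with standard Gaussian couplings, $H$ defines the \emph{Edwards--Anderson (EA) model}.

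\subsection{The Parisi formula}
The \emph{Sherrington--Kirkpatrick (SK) model} has independent Gaussian couplings on the complete graph. Its free energy is
\[ F_N(\be)=\frac1N\,\Eb\log\sum_{\si}\exp\bigg(\frac{\be}{\sqrt N}\sum_{u<v}g_{uv}\si_u\si_v\bigg). \]
Here and below, all variables denoted by $g$ are independent standard Gaussians. For a finitely supported probability measure $\mu$ on $[0,1]$, let $\Phi$ solve
\[ \partial_q\Phi+\frac{\be^2}{2}\Big(\partial_x^2\Phi+\mu([0,q])\,(\partial_x\Phi)^2\Big)=0,
\qquad \Phi(1,x)=\log(2\cosh x), \]
and put
\[ \Pc(\be,\mu)=\Phi(0,0)-\frac{\be^2}{2}\int_0^1 q\,\mu([0,q])\,\mathrm dq,
\qquad \Pc(\be)=\inf_\mu\Pc(\be,\mu). \]
A measure with $r+1$ atoms gives the $r$-step RSB bound. Guerra \cite{guerra} and Talagrand \cite{talagrand} proved that $F_N(\be)\to\Pc(\be)$. The limit $\Ps=\lim_{\be\to\infty}\Pc(\be)/\be\approx0.7632$ is called the Parisi constant.

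\subsection{The interpolation method and its limits}
Guerra's interpolation was carried over to sparse random graphs by Franz and Leone \cite{franzleone}. For the maximum cut of random regular graphs, Coja-Oghlan et al.\ \cite{colms} used it to prove the 1-RSB bound predicted by Zdeborov\'a and Boettcher \cite{zb}. Harangi \cite{harangi} then improved their numbers with a second step of symmetry breaking. Dembo, Montanari and Sen \cite{dms} showed that the maximum cut contains a proportion $1/2+(\Ps+o_d(1))/\sqrt d$ of the edges when the degree $d$ is large.

It is natural to ask whether such bounds reflect the randomness of the graph, or only its degree. The interpolation method does not answer this. If the coupling of $uv$ has variance $t_{uv}$, the error term of the interpolation is an average of expressions
\[ \sum_{u,v}t_{uv}\,(\si_u\si_u'-q)(\si_v\si_v'-q), \]
and the method needs this quadratic form to be nonnegative up to a negligible error. That is so for the complete graph, and for Kac potentials with nonnegative Fourier transform \cite{gtkac,ft}. It is far from true for a lattice, or for any graph of bounded degree.

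Some other geometries have been treated asymptotically. For dense models with finitely many species and a non-convex covariance, see Mourrat \cite{mourrat}, Bates and Sohn \cite{bates}, and Chen, Issa and Mourrat \cite{cim}. Hachem \cite{hachem} treats sparse variance profiles of growing degree at high temperature. The EA model in the limit of large dimension is the subject of the recent preprints \cite{ea1,ea2}. We know of no earlier result that gives the Parisi bound on a lattice of fixed dimension.

\subsection{The Parisi bound on an arbitrary graph}
Our main result is that, for Gaussian couplings, every RSB bound of the SK model holds on every graph.

\begin{theorem} \label{thm:parisi}
Let $t_{uv}\ge0$ for $1\le u<v\le N$, and put
\[ H(\si)=\sum_{u<v}\sqrt{t_{uv}}\,g_{uv}\si_u\si_v,
\qquad d=\frac2N\sum_{u<v}t_{uv}. \]
Then for every $\be>0$ we have
\begin{equation} \label{eq:parisi}
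\frac1N\,\Eb\log\sum_\si e^{\be H(\si)}\le\Pc\big(\be\sqrt d\big)
\qquad\text{and}\qquad
\frac1N\,\Eb\max_\si H(\si)\le\Ps\sqrt d .
\end{equation}
If $t$ is the adjacency matrix of a graph with all degrees between $1$ and $\Delta$, then the two bounds can be lowered by positive constants that depend only on $(\Delta,\be)$ and on $\Delta$, respectively.
\end{theorem}

For an unweighted graph, $d$ is the average degree. Thus the free energy of the Gaussian EA model on $\Zb^D$ is strictly smaller than $\Pc(\be\sqrt{2D})$, in every dimension and at every temperature. As bounds for all graphs, the inequalities \eqref{eq:parisi} are optimal, since the SK model attains them in the limit.

Theorem~\ref{thm:parisi} follows from an exact comparison at finite $N$, which allows interactions of any order. A \emph{profile} is a family $t=(t_S)_{S\subseteq[N]}$ of nonnegative numbers. With $\si_S=\prod_{v\in S}\si_v$, let
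\[ H_t(\si)=\sum_{S\subseteq[N]}\sqrt{t_S}\,g_S\,\si_S,\qquad
Z_t=\sum_\si e^{H_t(\si)},\qquad M_t=\max_\si H_t(\si). \]
Inverse temperature $\be$ corresponds to the profile $\be^2t$, and singletons $S$ correspond to centered Gaussian external fields. Given a partition of $[N]$ into classes, the \emph{symmetrization} $\bar t$ is the average of $t$ over all permutations of $[N]$ that preserve each class.

\begin{theorem} \label{thm:comparison}
The following hold for every profile $t$ and every partition of $[N]$.
\begin{enumerate}
\item[(i)] $\Pb(M_t>x)\le\Pb(M_{\bar t}>x)$ for all $x\in\Rb$.
\item[(ii)] $\Eb\,\psi(Z_t)\ge\Eb\,\psi(Z_{\bar t})$ for every convex function $\psi\colon(0,\infty)\to\Rb$.
\item[(iii)] $\Eb\log Z_t\le\Eb\log Z_{\bar t}$, with equality only if $t=\bar t$.
\end{enumerate}
\end{theorem}

In particular, take a single class and a profile supported on pairs. We find that among all weighted graphs on $N$ vertices with a given total variance, \emph{the SK model is the unique maximizer of the expected free energy}. With several classes, the theorem gives superadditivity of the free energy for multi-species models, with no convexity assumption (Corollary~\ref{cor:superadditive}).

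The idea of the proof is to make two vertices $a,b$ share their variances equally, and to sort the configurations by the sign of $\si_a\si_b$. The partition functions of the two halves are even convex functions of the couplings at $a$ and $b$. By Royen's Gaussian correlation inequality they are positively dependent. Sharing the variances leaves the law of each half unchanged, but it makes them conditionally independent.

\subsection{Maximum cuts}
Theorem~\ref{thm:parisi} extends the upper bound of Dembo, Montanari and Sen to all graphs with independent signs or independent edges. For edge weights $p=(p_{uv})$, let $\maxcut(p)$ be the largest total weight of a cut.

\begin{corollary} \label{cor:cuts}
\begin{enumerate}
\item[(i)] Every randomly signed graph $G$ of average degree $d>0$ satisfies
\[ \Eb\,\ga^\pm(G)\le\frac12+\frac{\Ps}{\sqrt d}+\frac1{d^{3/4}} . \]
\item[(ii)] Let $G$ contain each pair $uv$ independently with probability $p_{uv}$, and put $d=\frac2N\sum_{u<v}p_{uv}(1-p_{uv})$. Then
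\[ \Eb\maxcut(G)\le\maxcut(p)+\frac N2\Big(\Ps\sqrt d+d^{1/3}\Big). \]
\end{enumerate}
\end{corollary}

The constant $\Ps$ cannot be lowered. This is shown by signed complete graphs in (i), and by Erd\H os--R\'enyi graphs in (ii) \cite{dms}.

\subsection{A discrete 1-RSB formula}
The error terms above are too large to be useful for small degrees. There we prove a different bound. For $z\in(0,1)$, let
\[ \Fst_z(k)=2^{-k}\sum_{j=0}^k\binom kj z^{\min(j,k-j)},\qquad \Fed_z=\frac{1+z}2 . \]
These are the star and edge functions of \cite{harangi}, evaluated at the message distribution that gives mass $1/2$ to each of $\pm1$. Let $\fr(G)=(1-\ga^\pm(G))\,e(G)$ be the least possible number of unsatisfied edges.

\begin{theorem} \label{thm:1rsb}
For every randomly signed graph $G$ and every $z\in(0,1)$,
\begin{equation} \label{eq:1rsb}
\Eb\,z^{\fr(G)}\le\big(\Fed_z\big)^{-e(G)}\prod_{v\in V(G)}\Fst_z(\deg v).
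\end{equation}
In particular, if $G$ is $d$-regular, then
\begin{equation} \label{eq:1rsb-regular}
\Eb\,\ga^\pm(G)\le1+\frac2d\cdot\frac{\log\Fst_z(d)-\frac d2\log\Fed_z}{\log(1/z)} .
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:1rsb-regular} is the 1-RSB bound of \cite{colms} with no mass on the zero message ($\alpha=1/2$ in the notation of \cite{harangi}). This restriction costs a lot for $d=3$, but very little for $d=4$ and $d=6$; see Table~\ref{table:bounds}.

\begin{table}[ht]
\caption{Upper bounds on the proportion of cut or satisfied edges}
\centering
\begin{tabular}{l||l|l}
degree $d$ & 4 & 6\\
\hline
random regular graph, 1-RSB \cite{colms} & 0.86823 & 0.80486\\
random regular graph, 2-RSB \cite{harangi} & 0.86790 & 0.80435\\
every randomly signed regular graph, by \eqref{eq:1rsb-regular} & 0.86832 & 0.80502
\end{tabular}
\label{table:bounds}
\end{table}

For the $\pm1$ EA model, Theorem~\ref{thm:1rsb} gives
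\[ \frac1N\,\Eb\max H\le1.4733\quad\text{in dimension }2,\qquad
\frac1N\,\Eb\max H\le1.8301\quad\text{in dimension }3. \]
Derrida's first moment bounds \cite{derrida} are $1.560$ and $1.956$, and Wreszinski \cite{wreszinski} obtained $1.5$ in dimension $2$. Numerical estimates of the true values are about $1.40$ and $1.79$ \cite{desimone,bp}.

\subsection{What remains open}
We conjecture that all the sparse RSB bounds, including the 2-RSB bounds of \cite{harangi}, hold for $\Eb\,\ga^\pm(G)$ on every randomly signed $d$-regular graph. We prove only the case given in Theorem~\ref{thm:1rsb}. We also do not treat deterministic external fields, for which Theorem~\ref{thm:comparison} is false (see the end of Section~\ref{sec:symmetrization}).

\section{Gaussian correlation and convex order} \label{sec:tools}

We collect the two known facts that the comparison needs. The first is Royen's theorem \cite{royen}; see also the exposition \cite{lm}.

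\begin{theorem}[Gaussian correlation inequality] \label{thm:gci}
Let $U$ be a centered Gaussian vector in $\Rb^n$, possibly degenerate. If $K,L\subseteq\Rb^n$ are closed convex sets with $K=-K$ and $L=-L$, then
\[ \Pb(U\in K\cap L)\ge\Pb(U\in K)\,\Pb(U\in L). \]
\end{theorem}

The second is the standard criterion for the convex order. We write $x_+=\max(x,0)$.

\begin{lemma} \label{lem:convex}
Let $X$ and $Y$ be positive random variables with the same finite mean, and suppose that $\Eb(c-X)_+\ge\Eb(c-Y)_+$ for all $c>0$. Then $\Eb\psi(X)\ge\Eb\psi(Y)$ for every convex $\psi\colon(0,\infty)\to\Rb$. If, in addition, $\log X$ and $\log Y$ are integrable and $X$ and $Y$ have different laws, then $\Eb\log X<\Eb\log Y$.
\end{lemma}

\begin{proof}
With $\psi'$ denoting the right derivative, we have
\[ \psi(x)=\psi(1)+\psi'(1)(x-1)+\int_{(0,1]}(c-x)_+\,\mathrm d\psi'(c)+\int_{(1,\infty)}(x-c)_+\,\mathrm d\psi'(c). \]
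As the means agree, the hypothesis also gives $\Eb(X-c)_+\ge\Eb(Y-c)_+$, and the first claim follows. For $\psi=-\log$ the same formula yields
\[ \Eb\log Y-\Eb\log X=\int_0^\infty\Big(\Eb(c-X)_+-\Eb(c-Y)_+\Big)\frac{\mathrm dc}{c^2}. \]
The integrand is continuous and nonnegative. It cannot vanish identically if the laws differ, because the right derivative of $c\mapsto\Eb(c-X)_+$ is the distribution function of $X$.
\end{proof}

\section{Symmetrization} \label{sec:symmetrization}

\subsection{Averaging two vertices}
Fix two vertices $a\ne b$, and let $\pi$ be the transposition that exchanges them. For a profile $t$, define the profile $t^{ab}$ by
\[ t^{ab}_S=\frac{t_S+t_{\pi(S)}}2 . \]
If $S$ contains both of $a,b$ or neither of them, then $t^{ab}_S=t_S$. We call the variables $g_S$ with such $S$ the \emph{outer variables}, and we write $\Pb_0$ and $\Eb_0$ for conditioning on them.

\begin{lemma} \label{lem:pair}
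For every value of the outer variables, every $x\in\Rb$ and every $c>0$, we have
\begin{align}
\Pb_0(M_t\le x)&\ge\Pb_0(M_{t^{ab}}\le x), \label{eq:pair-max}\\
\Eb_0(c-Z_t)_+&\ge\Eb_0(c-Z_{t^{ab}})_+, \label{eq:pair-Z}\\
\Eb_0Z_t&=\Eb_0Z_{t^{ab}}. \label{eq:pair-mean}
\end{align}
Consequently, $\Eb_0M_t\le\Eb_0M_{t^{ab}}$ and $\Eb_0\log Z_t\le\Eb_0\log Z_{t^{ab}}$.
\end{lemma}

\begin{proof}
We parametrize a configuration by the spin $\si_a$, the product $\eps=\si_a\si_b$, and the restriction $\rho$ of $\si$ to $W=[N]\setminus\{a,b\}$. The terms of $H_t$ that involve outer variables add up to a function $h(\eps,\rho)$. This function is the same for $t$ and $t^{ab}$, and it is deterministic under $\Pb_0$. For $R\subseteq W$ and $\eps=\pm1$, put
\[ U^\eps_R=\sqrt{t_{R\cup\{a\}}}\;g_{R\cup\{a\}}+\eps\sqrt{t_{R\cup\{b\}}}\;g_{R\cup\{b\}} . \]
Since $\si_b=\eps\si_a$, we have
\[ H_t(\si)=h(\eps,\rho)+\si_a\sum_{R\subseteq W}U_R^\eps\,\rho_R . \]
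The pairs $(U^+_R,U^-_R)$ are independent centered Gaussian vectors, with
\[ \Var U_R^\pm=t_{R\cup\{a\}}+t_{R\cup\{b\}},\qquad
\Cov(U^+_R,U^-_R)=t_{R\cup\{a\}}-t_{R\cup\{b\}} . \]
Passing from $t$ to $t^{ab}$ preserves these variances and makes the covariances zero. In other words, \emph{it preserves the laws of the vectors $U^+$ and $U^-$ and makes them independent}.

Now we eliminate $\si_a$. For a vector $y=(y_R)_{R\subseteq W}$, define
\begin{align*}
M^\eps(y)&=\max_\rho\bigg(h(\eps,\rho)+\Big|\sum_Ry_R\rho_R\Big|\bigg),\\
Z^\eps(y)&=\sum_\rho e^{h(\eps,\rho)}\cdot2\cosh\Big(\sum_Ry_R\rho_R\Big).
\end{align*}
These are continuous, even, convex functions of $y$, and
\[ M_t=\max\big(M^+(U^+),M^-(U^-)\big),\qquad Z_t=Z^+(U^+)+Z^-(U^-). \]
The second identity gives \eqref{eq:pair-mean}.

The sublevel sets of the four functions are closed, convex and symmetric. So we may apply Theorem~\ref{thm:gci} to the Gaussian vector $(U^+,U^-)$ and get
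\[ \Pb_0(M_t\le x)\ge\Pb_0\big(M^+(U^+)\le x\big)\,\Pb_0\big(M^-(U^-)\le x\big)=\Pb_0(M_{t^{ab}}\le x). \]
This is \eqref{eq:pair-max}. Next, for $z^+,z^-\ge0$ we have
\[ (c-z^+-z^-)_+=\int_0^c\one\{z^+\le s\}\,\one\{z^-\le c-s\}\,\mathrm ds . \]
A second application of Theorem~\ref{thm:gci} therefore gives
\begin{align*}
\Eb_0(c-Z_t)_+&=\int_0^c\Pb_0\big(Z^+(U^+)\le s,\ Z^-(U^-)\le c-s\big)\,\mathrm ds\\
&\ge\int_0^c\Pb_0\big(Z^+(U^+)\le s\big)\,\Pb_0\big(Z^-(U^-)\le c-s\big)\,\mathrm ds\\
&=\Eb_0(c-Z_{t^{ab}})_+ .
\end{align*}
The final statement follows from \eqref{eq:pair-max} and Lemma~\ref{lem:convex}.
\end{proof}

The last step, from positive dependence of two variables to the convex order of their sum, is classical; see Tchen \cite{tchen}.

\subsection{Averaging all vertices}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Let $\mathcal K$ be the set of profiles $s$ with the following properties:
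\begin{itemize}
\item $\bar s=\bar t$;
\item $\Eb\varphi(M_t)\le\Eb\varphi(M_s)$ for every bounded, continuous, nondecreasing $\varphi$;
\item $\Eb(c-Z_t)_+\ge\Eb(c-Z_s)_+$ for every $c>0$.
\end{itemize}
This set contains $t$. It is bounded, because $\sum_Ss_S=\sum_St_S$, and it is closed by dominated convergence. Hence some $s\in\mathcal K$ minimizes $\sum_Ss_S^2$.

If $a$ and $b$ lie in the same class, then $s^{ab}\in\mathcal K$ by Lemma~\ref{lem:pair}. The sum of squares of $s^{ab}$ is strictly smaller than that of $s$ unless $s^{ab}=s$. So $s$ is invariant under all transpositions within classes. These generate the group over which we symmetrize, and so $s=\bar s=\bar t$. Thus $\bar t\in\mathcal K$, which proves (i). Since
\[ \Eb Z_t=2^N\exp\Big(\tfrac12\sum_St_S\Big)=\Eb Z_{\bar t}, \]
Lemma~\ref{lem:convex} gives (ii) and the inequality in (iii).

For the case of equality, we compute the second moment:
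\[ \Eb Z_t^2=2^N\exp\Big(\sum_St_S\Big)\sum_{\tau\in\{\pm1\}^N}\exp\Big(\sum_St_S\tau_S\Big). \]
The last sum is invariant under permutations of the vertices. It is strictly convex in $t$, because the functions $\tau\mapsto\tau_S$ are linearly independent. If $t\ne\bar t$, it follows that $\Eb Z_{\bar t}^2<\Eb Z_t^2$. Then $Z_t$ and $Z_{\bar t}$ have different laws, and the inequality in (iii) is strict by Lemma~\ref{lem:convex}.
\end{proof}

\begin{remark*}
The proof needs $M^\eps$ and $Z^\eps$ to be even, and a deterministic field destroys this. The conclusion can then fail even for $N=2$. Let
\[ H(\si)=(1+\sqrt{t_1}\,g_1)\si_1+(1+\sqrt{t_2}\,g_2)\si_2 . \]
Then $\Eb\max H=\phi(t_1)+\phi(t_2)$, where $\phi(t)=\Eb|1+\sqrt t\,g|$. The derivative $\phi'(t)=e^{-1/(2t)}/\sqrt{2\pi t}$ is strictly increasing on $(0,1)$. Hence averaging two distinct variances in $(0,1)$ lowers the expected maximum.
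\end{remark*}

\section{Replica bounds for Gaussian couplings} \label{sec:gaussian}

\subsection{The Parisi bound}

\begin{proof}[Proof of \eqref{eq:parisi}]
Take $k$ independent copies of the system on disjoint vertex sets, and let $n=kN$. At inverse temperature $\be$, the total variance is $\be^2nd/2$. The symmetrization with a single class therefore gives variance $\be^2d/(n-1)$ to every pair. The expected logarithm of the partition function is additive over the copies, so Theorem~\ref{thm:comparison} yields
\[ \frac1N\,\Eb\log\sum_\si e^{\be H(\si)}\le F_n\bigg(\be\sqrt{\frac{dn}{n-1}}\bigg). \]
The functions $F_n$ are convex and converge to $\Pc$, so they converge locally uniformly. Letting $k\to\infty$ gives the first inequality. For the second, use $\max H\le\be^{-1}\log\sum_\si e^{\be H(\si)}$ and let $\be\to\infty$.
\end{proof}

\subsection{The gap for bounded degree}
We now prove the last statement of Theorem~\ref{thm:parisi}. Both cases are handled at once: $\Theta$ stands either for $\log\sum_\si e^{\be H(\si)}$, with $\be$ fixed, or for $\max H$, in which case we set $\be=1$. In both cases, changing one coupling by $x$ changes $\Theta$ by at most $\be|x|$, and $\Theta$ is additive over disjoint systems.

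\begin{proof}[End of the proof of Theorem~\ref{thm:parisi}]
First consider two disjoint stars with centers $a$ and $b$, each with $k\ge1$ leaves and unit variances. Let $\kappa_k$ be the increase in $\Eb\Theta$ caused by averaging $a$ and $b$. We claim that $\kappa_k>0$. For the free energy this is Theorem~\ref{thm:comparison}(iii). As for the maximum, it equals $\|U^+\|_1$ before averaging and $\max(\|U^+\|_1,\|U^-\|_1)$ afterwards, where in the latter case $U^+$ and $U^-$ are independent standard Gaussian vectors in $\Rb^{2k}$. This proves the claim. Put
\[ \kappa=\min_{1\le k\le\Delta}\kappa_k,\qquad \eta=\frac{\kappa}{8\be\Delta^2},\qquad
\delta=\frac\kappa2\,\Pb(|g|\le\eta)^{2\Delta^2}. \]

Now let $G$ have all degrees between $1$ and $\Delta$. A greedy choice gives a set $I$ of at least $N/(\Delta^2+1)$ vertices with pairwise distances at least $3$. Start from two disjoint copies of $G$ and, for each vertex of $I$ in turn, average its two copies $a$ and $b$. We show that each step raises $\Eb\Theta$ by at least $\delta$.

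By the distance condition, earlier steps have not altered any variance at $a$, at $b$, or at one of their neighbors. Let $B$ be the set of edges that meet a neighbor of $a$ or $b$ but contain neither $a$ nor $b$. Then $|B|\le2\Delta^2$, and the couplings on $B$ are outer variables of unit variance. If they are all zero, the system splits into the two stars and a remainder, and the conditional increase in $\Theta$ is at least $\kappa$. If they are all at most $\eta$ in absolute value, then setting them to zero changes $\Theta$ by at most $\kappa/4$, both before and after the step. So the conditional increase is at least $\kappa/2$ on this event. For all other values of the outer variables it is nonnegative, by Lemma~\ref{lem:pair}. The step therefore gains at least $\delta$.

The final profile is supported on pairs of $2N$ vertices and has the same value of $d$ as $G$, so \eqref{eq:parisi} applies to it. Its expected $\Theta$ is at least $2\,\Eb\Theta(G)+|I|\delta$. Hence the bound for $G$ can be lowered by $\delta/(2\Delta^2+2)$.
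\end{proof}

\subsection{Superadditivity without convexity}
Fix positive integers $k_1,\ldots,k_r$ and weights $w_p\ge0$, indexed by the integer vectors $p=(p_1,\ldots,p_r)$ with $0\le p_i\le k_i$. The \emph{multi-species model of size $n$} has $nk_i$ vertices of species $i$. For each $p$, it divides the variance $nw_p$ equally among the sets that contain exactly $p_i$ vertices of species $i$ for every $i$. Let $Z^{(n)}$ be its partition function. The bipartite SK model is the case $r=2$, $k_1=k_2=1$, with weight only on $p=(1,1)$.

\begin{corollary} \label{cor:superadditive}
For all $m,n\ge1$ we have $\Eb\log Z^{(m+n)}\ge\Eb\log Z^{(m)}+\Eb\log Z^{(n)}$. In particular, $\frac1n\Eb\log Z^{(n)}$ converges to its supremum.
\end{corollary}

\begin{proof}
Take the disjoint union of the models of sizes $m$ and $n$, and use the species as classes. For each $p$, the sets of type $p$ form one orbit and carry total variance $(m+n)w_p$. So the symmetrization is the model of size $m+n$, and Theorem~\ref{thm:comparison} applies. Convergence follows from Fekete's lemma, since $\Eb\log Z^{(n)}\le\log\Eb Z^{(n)}=O(n)$.
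\end{proof}

Guerra and Toninelli \cite{gt} proved superadditivity by interpolation, which requires a convex covariance. For non-convex models with centered Ising spins, the limit was identified in \cite{cim}. The new point here is the inequality at finite size.

\section{Bounded couplings and maximum cuts} \label{sec:cuts}

We pass from Gaussian to bounded couplings by Lindeberg's replacement method, which is standard for spin glasses \cite{ch}. For an edge $e=uv$, write $\si_e=\si_u\si_v$.

\begin{lemma} \label{lem:lindeberg}
Let $X_e$ be independent centered variables with $|X_e|\le1$, indexed by the pairs in $[N]$, and let $d=\frac2N\sum_e\Var X_e$. Then
\[ \frac1N\,\Eb\max_\si\sum_eX_e\si_e\le\Ps\sqrt d+d^{1/3}. \]
If $\Eb X_e^3=0$ for all $e$, then $d^{1/3}$ can be replaced by $d^{1/4}$.
\end{lemma}

\begin{proof}
We may assume that $d>0$. Let $t_e=\Var X_e\le1$ and $Y_e=\sqrt{t_e}\,g_e$. The function
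\[ f(x)=\frac1\be\log\sum_\si\exp\Big(\be\sum_ex_e\si_e\Big) \]
lies between $\max_\si\sum_ex_e\si_e$ and the same maximum plus $N(\log2)/\be$. The derivative $\partial_e^jf$ is $\be^{j-1}$ times the $j$-th cumulant of $\si_e$ under the Gibbs measure. If $\si_e$ has mean $m$, its third and fourth cumulants are $-2m(1-m^2)$ and $-2(1-m^2)(1-3m^2)$. Hence $|\partial_e^3f|\le\be^2$ and $|\partial_e^4f|\le2\be^3$.

Replace $X_e$ by $Y_e$, one edge at a time. The first two moments agree, so by Taylor's formula the replacement at $e$ changes $\Eb f$ by at most
\[ \frac{\be^2}6\big(\Eb|X_e|^3+\Eb|Y_e|^3\big)\le\frac{\be^2t_e}2 . \]
We sum over $e$ and apply \eqref{eq:parisi} to the Gaussian system:
\[ \frac1N\,\Eb\max_\si\sum_eX_e\si_e\le\Ps\sqrt d+\frac{\log2}\be+\frac{\be^2d}4 . \]
The choice $\be=d^{-1/3}$ gives the first claim, since $\log2+1/4<1$.

If the third moments vanish, the change at $e$ is at most
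\[ \frac{\be^3}{12}\big(\Eb X_e^4+\Eb Y_e^4\big)\le\frac{\be^3t_e}3 . \]
The term $\be^2d/4$ is then replaced by $\be^3d/6$, and we take $\be=d^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cuts}]
Part (i) follows from \eqref{eq:gamma} and the second claim of Lemma~\ref{lem:lindeberg}, as $e(G)=Nd/2$.

For part (ii), let $A_e$ be the indicator of $e\in E(G)$, and put $X_e=p_e-A_e$. The size of the cut defined by $\si$ is
\[ \sum_eA_e\frac{1-\si_e}2=\sum_ep_e\frac{1-\si_e}2-\frac12\sum_eX_e+\frac12\sum_eX_e\si_e . \]
The first term on the right is at most $\maxcut(p)$. The second does not depend on $\si$ and has mean zero. Lemma~\ref{lem:lindeberg} bounds the expected maximum of the third.
\end{proof}

\section{The 1-RSB bound on signed graphs} \label{sec:1rsb}

The proof of Theorem~\ref{thm:1rsb} does not use the previous sections. As in the interpolation method, we cut the edges one at a time and send a message to each endpoint. For $\pm1$ messages, however, the required inequality holds for each edge separately, so we do not need to average over the position of the edge. The argument is a relative of the contraction principle \cite[Theorem 4.12]{lt}. Its Gaussian counterpart is the exponential form of Slepian's inequality, which Stojnic \cite{stojnic} applied to ground states of mean-field models.

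\begin{lemma} \label{lem:edge}
Let $c\colon\{\pm1\}^N\to\Rb$ be any function, let $u\ne v$, and let $J,h,h'$ be independent uniform signs. Put
\begin{align*}
X&=\min_\si\big(c(\si)+\one\{\si_u\si_v\ne J\}\big),\\
Y&=\min_\si\big(c(\si)+\one\{\si_u\ne h\}+\one\{\si_v\ne h'\}\big).
\end{align*}
Then $\Fed_z\cdot\Eb z^X\le\Eb z^Y$ for every $z\in(0,1)$.
\end{lemma}

\begin{proof}
We may assume that $\min c=0$. Let $\si^*$ be a minimizer. Let $\si'$ minimize $c$ among the configurations with $\si_u\si_v\ne\si^*_u\si^*_v$, and put $\theta=\min(1,c(\si'))$. Then $X=0$ if $J=\si_u^*\si_v^*$, and $X=\theta$ otherwise. Hence $\Eb z^X=(1+z^\theta)/2$.

The configurations $\si^*$ and $\si'$ differ at exactly one of $u$ and $v$, say at $u$. Using only these two configurations in the minimum, we get
\[ Y\le\theta\,\one\{h\ne\si^*_u\}+\one\{h'\ne\si^*_v\}. \]
Since $z<1$ and $h,h'$ are independent, it follows that
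\[ \Eb z^Y\ge\frac{1+z^\theta}2\cdot\frac{1+z}2 . \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1rsb}]
We have $\fr(G)=\min_\si\sum_{uv\in E(G)}\one\{\si_u\si_v\ne J_{uv}\}$. Replace the terms of this sum one at a time by pairs of terms $\one\{\si_u\ne h\}+\one\{\si_v\ne h'\}$, using fresh signs for each edge. At each step, condition on all the other signs and apply Lemma~\ref{lem:edge}.

At the end the spins no longer interact, and each vertex $v$ has received $\deg v$ independent signs. If $j$ of these are positive, the least possible cost at $v$ is $\min(j,\deg v-j)$. Therefore
\[ \big(\Fed_z\big)^{e(G)}\,\Eb z^{\fr(G)}\le\prod_v\Fst_z(\deg v), \]
which is \eqref{eq:1rsb}. Jensen's inequality $z^{\Eb\fr(G)}\le\Eb z^{\fr(G)}$ then gives \eqref{eq:1rsb-regular}.
\end{proof}

The entries in the last row of Table~\ref{table:bounds} can be checked by hand. For $d=4$, take $z=4/9$. Then $\Fst_z(4)=91/216$ and $\Fed_z=13/18$, so $\Fst_z(4)/(\Fed_z)^2=21/26$ and
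\[ \frac1N\,\Eb\fr(G)\ge\frac{\log(26/21)}{\log(9/4)}=0.26336\ldots \]
For $d=6$, take $z=1/2$. Then $\Fst_z(6)=9/32$ and $\Fed_z=3/4$, so $\Fst_z(6)/(\Fed_z)^3=2/3$ and
\[ \frac1N\,\Eb\fr(G)\ge\log_2\frac32=0.58496\ldots \]
The bounds for the $\pm1$ EA model follow from $\max H=e(G)-2\fr(G)$.

\end{document}
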